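# Short proofs of the reductions between scheduling with non-renewable resources and knapsack problems, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Györgyi and Kis related the material consumption problem, the delivery tardiness problem and the knapsack problem by approximation preserving reductions. We derive these reductions from two identities, with no analysis of critical jobs or of the structure of optimal schedules. One statement has to be corrected. The Strict-reduction from delivery tardiness to material consumption holds if the first due date is 0, or if the tardiness is shifted by the last due date. With the original shift and arbitrary due dates there is an FPTAS-reduction, but for two dates and at least two resources there is no Strict-reduction unless FPT = W[1].

*Keywords:* approximation preserving reductions, non-renewable resources, knapsack problems, time reversal

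## 1. Introduction

This paper concerns two single machine scheduling problems. In the first, jobs consume materials that arrive over time. In the second, jobs make products that must be shipped at given dates. Györgyi and Kis [1] connected these problems to each other and, for two dates, to the knapsack problem. Such connections carry algorithms in one direction and hardness results in the other. Our aim is to prove them by shorter arguments.

We first define the problems in a common notation. Let $J=\{1,\dots,n\}$. Each $j\in J$ has a number $p_j\in\mathbb Z_+$ and a vector $a_j\in\mathbb Z_+^r$, and zeros are allowed. We write $p(X)$ and $a(X)$ for the sums over $X\subseteq J$, and put $P=p(J)$. Vectors are compared coordinatewise.

### 1.1. Knapsack problems

In the $r$-dimensional knapsack problem ($r$-DKP), item $j$ has profit $p_j$ and weight $a_j$, and a capacity $b\in\mathbb Z_+^r$ is given. A *packing* is a set $K\subseteq J$ with $a(K)\le b$. We seek a packing of maximum profit $p(K)$, and denote this maximum by $V^*$. The ordinary knapsack problem is the case $r=1$.

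### 1.2. Resource scheduling problems

Now $J$ is a set of jobs with processing times $p_j$, to be run one after another without preemption. We are also given integers $0=u_1<\dots<u_q$ and vectors $b_1,\dots,b_q\in\mathbb Z_+^r$. As in [1], the data are balanced:
$$b_1+\dots+b_q=a(J). \tag{1}$$

In the *material consumption problem* $MCP^r_q$, job $j$ consumes $a_j$ when it starts, and $b_\ell$ is supplied at time $u_\ell$. A schedule with starting times $S_j\ge0$ is *feasible* if the total consumption never exceeds the total supply received so far. The makespan is to be minimized, and its minimum is denoted by $C^*$.

In the *delivery tardiness problem*, job $j$ produces $a_j$ when it completes. An integer $D\ge u_q$ is also given, and shipment $b_\ell$ is due at time $D-u_\ell$. Thus we number the shipments from last to first. The last due date is $D$, and the first is $d=D-u_q$.

A solution is an order $\sigma$ of the jobs, run from time 0 without idling. Let $c_j$ be the resulting completion times. Shipments are served in due date order, so the maximum tardiness $T(\sigma)$ is the least $T\ge0$ such that
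$$a(\{j: c_j\le D+T-u_\ell\})\ \ge\ b_\ell+\dots+b_q\qquad(\ell=1,\dots,q). \tag{2}$$
Since $T(\sigma)$ may vanish, a shift is added to it. We consider two shifts, which coincide when $d=0$.

* In $DTP^r_q$ we minimize $T(\sigma)+u_q$. The shift $u_q=D-d$ is the one chosen in Section 5 of [1].
* In $\overline{DTP}{}^r_q$ we minimize $T(\sigma)+D$.

### 1.3. Results

Table 1 lists the reductions that form the main result of [1], and what we prove about each.

| Reduction | In [1] | In this paper |
|---|---|---|
| $MCP^r_q\le_{\rm Strict}DTP^r_q$ | Theorem 1 | as stated (Theorem 1) |
| $DTP^r_q\le_{\rm Strict}MCP^r_q$ | Theorem 1 | for $d=0$, and for every $d$ with shift $D$ (Theorem 1) |
| $MCP^r_2\le_{\rm Strict}r$-DKP | Theorems 2, 4 | as stated (Theorem 2) |
| $r$-DKP $\le_{\rm FPTAS}MCP^r_2$ | Theorems 3, 5 | as stated (Theorem 3) |
| the last two with $DTP^r_2$ in place of $MCP^r_2$ | Corollaries 5, 9 | as stated, for every $d$ (Corollary 1) |

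*Table 1: The reductions. Statement numbers, and our comments on [1], refer to its preprint of September 11, 2014.*

The second row differs from the claim in [1], which allows $d>0$ with the shift $D-d$. That claim is false unless FPT = W[1], already for $r=q=2$ (Theorem 5). It becomes true for all $r$ and $q$ if "Strict" is replaced by "FPTAS" (Theorem 4). We do not decide whether a Strict-reduction exists for $r=1$ and $d>0$ with that shift.

The maps between the problems are essentially those of [1]. What we simplify is their analysis.

* A schedule and its mirror image satisfy literally the same inequalities. This gives one identity (Lemma 1) in place of two indirect arguments about a critical job and a critical date [1, Lemmas 6 and 7].
* For two dates, the optimum makespan is a single function of $V^*$ (Lemma 2), and each knapsack reduction then takes one inequality. The structural Lemmas 8 and 9 of [1], and the case analysis based on them, are not needed.

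Section 2 discusses earlier work, and Sections 3 and 4 collect definitions and elementary facts. Sections 5 and 6 prove everything in Table 1. Section 7, on which these proofs do not depend, explains the correction. Section 8 concludes.

## 2. Previous work

Drótos and Kis [2] introduced the delivery tardiness problem and gave an FPTAS for one product and two dates. For material consumption with one resource, Györgyi and Kis [3] gave an FPTAS for two dates and a PTAS for any fixed number of dates. After the reductions of [1], they extended the PTAS to any fixed number of resources [4]. We know of no other proof of these reductions, and of no earlier correction.

The ingredients of our proofs are familiar. Time reversal is the classical symmetry between release times and delivery times (see [5]), and it was applied to the present problems in [1]. Passing to complements by (1) is a step inside the proofs of [1]. Bérczi, Király and Omlor [6, Section 4] state it as a feasibility criterion for jobs of length zero. Bentert et al. [7, Lemma 1] use the fact that all idle time can be moved to the start of a schedule. Our Lemma 1 combines these three ideas.

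For knapsack problems we refer to [8]. Section 7 uses the method of enumeration and linear programming of Frieze and Clarke [9], and a lower bound of Kulik and Shachnai [10].

## 3. Approximation preserving reductions

For $\rho\ge1$, a solution is *$\rho$-approximate* if its value is at most $\rho\cdot OPT$ in a minimization problem, or at least $OPT/\rho$ in a maximization problem.

A reduction from $\Pi_1$ to $\Pi_2$ maps each instance $I$ of $\Pi_1$ to an instance $I'$ of $\Pi_2$, and each solution of $I'$ back to a solution of $I$.

* In a *Strict-reduction*, both maps take polynomial time, and for every $\rho$, $\rho$-approximate solutions are mapped to $\rho$-approximate solutions.
* In an *FPTAS-reduction*, both maps may also depend on $\varepsilon>0$, and $(1+\delta)$-approximate solutions are mapped to $(1+\varepsilon)$-approximate solutions for some $\delta=\delta(I,\varepsilon)>0$. The time to compute the maps and $\delta$, as well as the value $1/\delta$, must be polynomially bounded in $|I|$ and $1/\varepsilon$.

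Both kinds turn an FPTAS for $\Pi_2$ into one for $\Pi_1$. A Strict-reduction does the same for a PTAS. We call an instance *trivial* if we can write down an optimal solution directly. A reduction handles such an instance by choosing a fixed $I'$ and always returning that solution.

## 4. Preliminaries

**Observation 1.** *Each of the following conditions is equivalent to the feasibility of a schedule $S$ for $MCP^r_q$:*
$$a(\{j:S_j<u_\ell\})\le b_1+\dots+b_{\ell-1}\qquad(\ell=1,\dots,q), \tag{3}$$
$$a(\{j:S_j\ge u_\ell\})\ge b_\ell+\dots+b_q\qquad(\ell=1,\dots,q). \tag{4}$$

*Proof.* The total supply is $b_1+\dots+b_{\ell-1}$ throughout $[u_{\ell-1},u_\ell)$, and from $u_q$ on it covers all jobs. This gives (3), which is vacuous for $\ell=1$. Subtracting (3) from (1) gives (4), and conversely. ∎

Let $C(\sigma)\ge P$ be the least makespan of a feasible schedule with job order $\sigma$. It is attained by starting every job as early as possible. We may therefore regard orders as the solutions of both scheduling problems. The reverse of $\sigma$ is denoted by $\sigma^R$.

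The next observation serves only to dispose of zeros in the data.

**Observation 2.** *When reducing from one of the scheduling problems, we may assume that $a_j\neq0$ for all $j$. When reducing from $MCP^r_q$, we may also assume that $b_q\ne0$.*

*Proof.* A job that produces nothing is best run last, where it affects no shipment. So delete such jobs, and append them to the solution afterwards.

An instance of $MCP^r_q$ with no supply after time 0 is trivial. Otherwise, if exactly $k>0$ empty supplies follow the last nonempty one, multiply all dates and processing times by $q$, and move these empty supplies to the dates $1,\dots,k$. This multiplies every $C(\sigma)$ by $q$ and makes the last supply nonempty.

Next, multiply all $a_j$ and $b_\ell$ by $n+1$. Then add the all-ones vector $\mathbf 1$ to each $a_j$, and add $n\mathbf 1$ to $b_1$. This preserves (1). It also leaves condition (3) unchanged, because for integers $x,y$ and $0\le m\le n$, the inequality $(n+1)x+m\le(n+1)y+n$ is equivalent to $x\le y$. ∎

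## 5. Strict reductions between the two scheduling problems

We compare the two problems on the same data $p_j,a_j,u_\ell,b_\ell$.

**Lemma 1.** *If $a_j\ne0$ for all $j$, then every order $\sigma$ satisfies*
$$T(\sigma)+D=\max\{D,\ C(\sigma^R)\}.$$

*Proof.* The last shipment needs every job, so $T(\sigma)+D\ge P$. Hence both sides are at least $\max\{D,P\}$. It suffices to show, for each $H\ge\max\{D,P\}$, that $C(\sigma^R)\le H$ if and only if $T(\sigma)+D\le H$.

Put $S_j=H-c_j$. Among the schedules with order $\sigma^R$ that end by time $H$, this one starts every job as late as possible. Postponing jobs preserves (4), so $C(\sigma^R)\le H$ if and only if $S$ satisfies (4). But $S_j\ge u_\ell$ means $c_j\le H-u_\ell$, so (4) is precisely (2) with $D+T=H$. ∎

**Theorem 1.** *For all $r$ and $q$:*

*(i) $MCP^r_q\le_{\rm Strict}DTP^r_q$ and $MCP^r_q\le_{\rm Strict}\overline{DTP}{}^r_q$.*

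*(ii) $\overline{DTP}{}^r_q\le_{\rm Strict}MCP^r_q$. In particular, $DTP^r_q$ restricted to $d=0$ has a Strict-reduction to $MCP^r_q$.*

*Proof.* In both directions we apply Observation 2, keep the data, and map a solution back by reversing its order.

(i) Take $D=u_q$, so that the two shifts coincide. Since $b_q\neq0$, condition (4) makes some job start at $u_q$ or later. Lemma 1 therefore reads $T(\sigma)+D=C(\sigma^R)$, and reversal preserves the objective value.

(ii) By Lemma 1 the optimum is $\max\{D,C^*\}$. If $C(\sigma^R)\le\rho C^*$ with $\rho\ge1$, then $T(\sigma)+D\le\rho\max\{D,C^*\}$. ∎

## 6. Reductions between $r$-DKP and $MCP^r_2$

Let $q=2$ and write $u=u_2$. Instances with $b_2=0$ are trivial, so assume $b_2\ne0$. The *associated* knapsack instance has profits $p_j$, weights $a_j$ and capacity $b_1$. Define the nonincreasing function
$$F(V)=\max\{P,\ P+u-V\}.$$

**Lemma 2.** *A packing $K$ yields a feasible schedule of makespan $F(p(K))$. A feasible schedule of makespan $C$ yields a packing $K$ with $F(p(K))\le C$. Both maps take linear time, and*
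$$C^*=F(V^*).$$

*Proof.* Given $K$, run its jobs from time 0 and the other jobs from time $\max\{u,p(K)\}$. This schedule satisfies (3) and ends at $F(p(K))$.

Given a feasible schedule, let $K=\{j:S_j<u\}$. By (3) this is a packing, and $K\ne J$ because $b_2\neq0$. The other jobs start at $u$ or later, so $C\ge u+P-p(K)$. Also $C\ge P$. The two maps together give $C^*=F(V^*)$. ∎

**Theorem 2.** *For every $r$, $MCP^r_2\le_{\rm Strict}r$-DKP. More precisely, for $0\le\varepsilon\le1$, a packing of the associated instance with profit $V\ge(1-\varepsilon)V^*$ yields a schedule of makespan at most $(1+\varepsilon)C^*$.*

*Proof.* We have
$$P+u-V\ \le\ \varepsilon P+\varepsilon u+(1-\varepsilon)(P+u-V^*). \tag{5}$$
Each of $P$, $u$ and $P+u-V^*$ is at most $C^*$, so $F(V)\le(1+\varepsilon)C^*$. For a $\rho$-approximate packing take $\varepsilon=1-1/\rho$. Then $1+\varepsilon=2-1/\rho\le\rho$. ∎

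**Theorem 3.** *For every $r$, $r$-DKP $\le_{\rm FPTAS}MCP^r_2$.*

*Proof.* Delete the items that do not fit on their own, so that $P\le nV^*$. Replace $b$ by the coordinatewise minimum of $b$ and $a(J)$. If $P=0$ or $b=a(J)$, the instance is trivial. Otherwise put
$$b_1=b,\qquad b_2=a(J)-b,\qquad u=P.$$
Then $F(V)=2P-V$ for all $V\le P$. By Lemma 2, a $(1+\delta)$-approximate schedule yields a packing whose profit $V$ satisfies
$$V^*-V=F(V)-F(V^*)\le\delta(2P-V^*)\le\delta(2n-1)V^*.$$
With $\delta=\varepsilon/((2n-1)(1+\varepsilon))$ we get $V\ge V^*/(1+\varepsilon)$. ∎

**Remark 1.** Any integer $u\ge V^*$ gives $V^*-V\le\delta(P+u-V^*)$ in the same way. For $r=1$, the greedy upper bound $u\le2V^*$ used in [1] thus replaces $2n-1$ by $n+1$, which is the constant obtained there.

**Corollary 1.** *For every $r$, and with no restriction on $d$, we have $DTP^r_2\le_{\rm Strict}r$-DKP and $r$-DKP $\le_{\rm FPTAS}DTP^r_2$.*

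*Proof.* The second reduction is Theorem 3 followed by Theorem 1(i).

For the first, assume $a_j\ne0$ for all $j$. By Lemma 1 the objective is $T(\sigma)+u=\max\{u,\ C(\sigma^R)-d\}$. If $b_2=0$, all orders are optimal. Otherwise Lemma 2 carries over with $F$ replaced by
$$G(V)=\max\{u,\ P-d,\ P-d+u-V\}. \tag{6}$$
That is, a packing of profit $V$ yields an order of value at most $G(V)$, an order of value $Z$ yields a packing with $G(V)\le Z$, and the optimum is $G(V^*)$. If $V\ge(1-\varepsilon)V^*$, then (5), with $P-d$ in place of $P$, gives $G(V)\le(1+\varepsilon)G(V^*)$. Strictness follows as in Theorem 2. ∎

It is known that $r$-DKP has an FPTAS for $r=1$, a PTAS for every fixed $r$, and no FPTAS for $r\ge2$ unless $\mathcal P=\mathcal{NP}$ [8]. By Theorems 2 and 3 and Corollary 1, the same three statements hold for $MCP^r_2$ and $DTP^r_2$, as asserted in [1].

## 7. The original shift with a positive first due date

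The reduction from $DTP^r_q$ to $MCP^r_q$ in [1] keeps the data and reverses the order. Its analysis equates the optimum values of the two instances, and this can fail when $d>0$.

**Example 1.** Let $r=1$, $p=(1,2)$, $a=(1,1)$, $b_1=b_2=1$, $u_2=2$ and $D=3$, so that $d=1$. The orders $(2,1)$ and $(1,2)$ have makespans 3 and 4. Their reverses have shifted tardiness 2 and 3. Thus reversal turns the ratio $4/3$ into $3/2$.

A weaker kind of reduction is always available.

**Theorem 4.** *For all $r$ and $q$, and with no restriction on $d$, $DTP^r_q\le_{\rm FPTAS}MCP^r_q$.*

*Proof.* Assume $a_j\ne0$ for all $j$. Let $W(\sigma)=C(\sigma)-P$ be the idle time of the earliest schedule with order $\sigma$, and let $W^*$ be its minimum. This schedule never idles after $u_q$, so $W(\sigma)\le u_q$.

Form the material consumption instance with every $p_j$ replaced by $\min\{p_j,u_q\}$. This does not change $W(\sigma)$: the two earliest schedules agree until the first shortened job starts, and that job ends at $u_q$ or later in both. The new optimum makespan is at most $(n+1)u_q$. Hence a $(1+\delta)$-approximate order $\sigma$ has $W(\sigma)-W^*\le\delta(n+1)u_q$.

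By Lemma 1, $\sigma^R$ has value $\max\{D,P+W(\sigma)\}-d$ in the original instance. This exceeds the optimum by at most $W(\sigma)-W^*$. Since the optimum is at least $u_q$, we may take $\delta=\varepsilon/(n+1)$. ∎

We now show that no other choice of maps is likely to restore strictness. An *EPTAS* computes a $(1+\varepsilon)$-approximate solution in time $h(1/\varepsilon)\,|I|^{O(1)}$ for a computable function $h$. Kulik and Shachnai [10] proved that 2-DKP has no EPTAS unless FPT = W[1]. Adding zero coordinates extends this to every $r\ge2$.

We also need a standard fact [8, 9]. An optimal vertex of the linear relaxation
$$L=\max\Big\{\sum_j p_jx_j:\ \sum_j a_jx_j\le b,\ 0\le x\le1\Big\}$$
can be found in polynomial time and has at most $r$ fractional coordinates. Rounding it down gives a packing of profit at least $L-r\max_jp_j$.

**Theorem 5.** *Let $r\ge2$ be fixed. If $DTP^r_2\le_{\rm Strict}MCP^r_2$ with no restriction on $d$, then* FPT = W[1].

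*Proof.* First, $MCP^r_2$ has an EPTAS. Assume $b_2\ne0$, and call job $j$ *long* if $p_j>\varepsilon P/r$. There are at most $r/\varepsilon$ long jobs. For each packing of long jobs, fill the remaining capacity with jobs that are not long, by rounding the relaxation. The best packing found has profit $V\ge V^*-\varepsilon P$. By Lemma 2 it yields the makespan
$$F(V)\le C^*+\varepsilon P\le(1+\varepsilon)C^*.$$
The running time is $2^{r/\varepsilon}|I|^{O(1)}$. A Strict-reduction would therefore give an EPTAS for $DTP^r_2$.

Second, an EPTAS for $DTP^r_2$ gives one for $r$-DKP. Set aside the items of weight zero; adding them to the final packing cannot worsen its ratio. Prepare the remaining instance as in Theorem 3, but take $u=\lfloor L\rfloor$ and $D=P$. Every item fits on its own, so
$$0<V^*\le u\le\min\{P,\ (r+1)V^*\}.$$
In particular $D\ge u$, and we have a valid instance of $DTP^r_2$ with $P-d=u$. Now (6) reads $G(V)=2u-V$ for $V\le V^*$. Hence a $(1+\delta)$-approximate order yields a packing whose profit $V$ satisfies
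$$V^*-V\le\delta(2u-V^*)\le\delta(2r+1)V^*.$$
The choice $\delta=\varepsilon/((2r+1)(1+\varepsilon))$ does not depend on the instance. So we obtain an EPTAS for $r$-DKP, and [10] applies. ∎

Some complexity assumption is needed to exclude a Strict-reduction. If $\mathcal P=\mathcal{NP}$, a reduction can simply compute an optimal solution itself.

## 8. Conclusions

The reductions in Table 1 follow from the identities $T(\sigma)+D=\max\{D,C(\sigma^R)\}$ and $C^*=\max\{P,P+u_2-V^*\}$. The first also shows that shifting the tardiness by the last due date makes the two scheduling problems equivalent under Strict-reductions.

With the shift $D-d$ and $d>0$, two matters are not settled here. One is whether $DTP^1_q\le_{\rm Strict}MCP^1_q$. The other is the PTAS for $DTP^1_q$ with fixed $q\ge3$, which [1, Corollary 2] derives from that reduction. Theorem 1 and [3] give this PTAS when $d=0$, and for every $d$ when the shift is $D$.
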